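# The Limits of Non-Termination Inference from Binary Unfoldings

Claude

*Autonomous unpublished manuscript*

Non-termination inference for pure logic programs looks for loops in a finite subset of the binary unfoldings. We ask what this truncation costs, whatever loop test is used. If recursion is linear, a program with a left looping query has a query, possibly a different one, that loops with respect to such a subset. With non-linear recursion this fails, already for a program of two short clauses. Moreover, every program can be rewritten, keeping the success set and the left looping atomic queries of its predicates, so that each infinite derivation in the binary unfoldings, from any atomic query, computes the halting problem. This is the worst possible case. We characterize the sets of oracles that compute such a derivation for a program, and we show that linear recursion is the exact boundary among conditions that ignore predicate arguments. Finally, deciding whether some finite subset has a looping query is $\Sigma^0_2$-complete.

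## 1 Introduction

Codish and Taboch [4] proved that an atomic query has an infinite derivation under the leftmost selection rule exactly when it has one with respect to the *binary unfoldings* of the program. On this theorem, Payet and Mesnard [15] built an analysis that finds looping queries and uses them to prove termination conditions optimal. The binary unfoldings are usually infinite, so the analysis makes two approximations. It keeps only the first *max* iterations of the unfolding operator, and it applies a sufficient loop test to the clauses obtained.

Here we study the first approximation alone. It is known that a particular query may need infinitely many binary clauses [14]. In the usual examples, however, those clauses come from a recursive procedure that loops by itself on a more general query, and an analyzer sees that loop at once. This suggests a question that we have not found in the literature: *if a program has a left looping query, does some query loop with respect to a finite subset of its binary unfoldings?*

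The answer depends on the shape of the recursion. Our results are the following.

- The answer is yes for linear recursion (Theorem 3.6). It is no for the program

  ```
  p(X,0).
  p(X,s(Y)) :- p(0,X), p(s(X),Y).
  ```

- Letting *max* grow computably along the derivation does not repair this. Any program can be rewritten, without changing the success set or the looping atomic queries of its predicates, so that all infinite derivations in the binary unfoldings compute the halting problem (Theorem 4.3). We also determine exactly which sets of oracles can arise (Theorem 4.5).

- The halting problem is needed for some program of two clauses, and for some program with any prescribed non-linear recursion (Theorem 5.3).

- The existence of a sufficient value of *max* is $\Sigma^0_2$-complete (Theorem 6.2), although the existence of a looping query is in $\Pi^0_1$.

Section 2 fixes the notation. Section 3 treats finite subsets and Section 4 treats infinite ones. Section 5 locates the boundary between the two behaviors, and Section 6 returns to optimality proofs. Earlier work is discussed in Section 7. The longer proofs are in Appendix A.

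## 2 Preliminaries

### 2.1 Computability

We follow [17]. The halting set is written $\mathcal K$, and "computes" refers to Turing reducibility. An infinite derivation is identified with its sequence of clauses. We use the cone avoidance theorem of Jockusch and Soare in relativized form.

**Theorem 2.1** [12] *Let $f$ be an oracle that does not compute the set $A$. Consider an infinite, finitely branching tree in which the list of successors of a node is computable from $f$. Some infinite path of this tree does not compute $A$.*

### 2.2 Logic Programming

We follow [1]. A program is a finite set of definite clauses, and unification includes the occur check. Fresh symbols are available when needed, and atoms may be used as terms. A number $n$ is identified with the *numeral* $s^n(0)$. A term whose ground instances are all numerals is itself a numeral.

The ground success set of $P$ is written $SS(P)$. A query *left loops* with respect to (w.r.t.) $P$ if it has an infinite derivation under the leftmost selection rule. By König's lemma, this holds iff it admits arbitrarily many left derivation steps.

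### 2.3 Binary Unfoldings, Links and Chains

For a set $X$ of facts and binary clauses, $T_P^\beta(X)$ consists of the facts of $P$ and of the clauses obtained as follows [8, 4]. Take $H\leftarrow B_1,\dots,B_m$ in $P$ and $i\in[1,m]$. Resolve $B_1,\dots,B_{i-1}$ with facts of $X$, and delete $B_{i+1},\dots,B_m$. Then either keep $B_i$ or resolve it with a clause of $X$, which may be a fact only if $i=m$.

Each iterate $T_P^\beta\uparrow k$ is finite modulo renaming. The union of the iterates is $bin\_unf(P)$.

**Theorem 2.2** [4] *An atomic query left loops w.r.t. $P$ iff it loops w.r.t. $bin\_unf(P)$.*

It is convenient to split binary unfoldings into single procedure calls.

**Definition 2.3** *(Link, Chain)* A *proof tree* is a finite ordered tree of clauses of $P$, renamed apart, with one child for each body atom. The equations between the body atoms and the heads of the corresponding children must be solvable.

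A *link* consists of a clause $H\leftarrow B_1,\dots,B_m$, an index $i\in[1,m]$, and proof trees attached to $B_1,\dots,B_{i-1}$, such that all the equations have an mgu $\theta$. The link *enters* $B_i$, and its binary clause is $(H\leftarrow B_i)\theta$.

A *chain from* an atomic query $Q$ is an infinite sequence of links whose binary clauses form a derivation of $Q$. A *chain of* $P$ is a chain from some atomic query. A chain is *finitary* if it has finitely many distinct links.

A *ground run* of links $\ell_1,\dots,\ell_n$ is a sequence of ground atoms $A_0,\dots,A_n$ such that each $A_{j-1}\leftarrow A_j$ is an instance of the binary clause of $\ell_j$. By lifting, an infinite sequence of links is a chain of $P$ iff all its finite prefixes have ground runs.

**Lemma 2.4** *Let $Q$ be an atomic query. Every infinite derivation of $Q$ w.r.t. $bin\_unf(P)$ computes a chain from $Q$, and conversely. Moreover, $Q$ loops w.r.t. some $T_P^\beta\uparrow k$ iff there is a finitary chain from $Q$.*

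*Proof.* By induction on the iterates, the facts of $bin\_unf(P)$ are the most general conclusions of proof trees. Its other clauses are the composites of the binary clauses of non-empty finite sequences of links. Replace each clause of a derivation by the first such sequence found by search. Finitely many clauses then yield finitely many links. Conversely, the binary clauses of finitely many links all lie in one iterate. □

The next notion allows the parameter *max* to increase during a derivation.

**Definition 2.5** *(Schedule)* A function $f:\mathbb N\to\mathbb N$ is a *schedule* for $P$ if some infinite derivation of an atomic query takes its $n$-th clause from $T_P^\beta\uparrow f(n)$, for every $n$.

**Lemma 2.6** *If every chain of $P$ computes $\mathcal K$, then so does every schedule for $P$. In particular, $P$ has no finitary chain.*

*Proof.* The finite composable sequences of clauses that obey a schedule $f$ form a tree as in Theorem 2.1. All its infinite paths compute $\mathcal K$ by Lemma 2.4, so $f$ computes $\mathcal K$. A finitary chain would give a constant schedule. □

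## 3 Finite Subsets of the Binary Unfoldings

### 3.1 A Program with Two Clauses

Let `BINOMIAL` be the program displayed in the introduction. It is a course-of-values recursion: $p(0,n)$ calls $p(0,0),\dots,p(0,n-1)$, in this order.

**Theorem 3.1** *The queries $p(0,Y)$ and $p(X,1)$ left loop w.r.t. `BINOMIAL`, and every ground atomic query left terminates. No atomic query loops w.r.t. a finite subset of the binary unfoldings of `BINOMIAL`.*

*Proof.* The second argument of an atom in the success set is a numeral. By lexicographic induction on $(x+y,y)$, each $p(x,y)$ with $x,y\in\mathbb N$ has exactly one proof tree. So the links have the binary clauses

$$L:\ p(X,s(Y))\leftarrow p(0,X)\qquad\text{and}\qquad R_i:\ p(i,s(Y))\leftarrow p(i+1,Y)\quad(i\in\mathbb N).$$

Let $|t|$ be the number of leading symbols $s$ in $t$. Each link maps a ground query $p(x,y)$ to a ground query and decreases $(|x|+|y|,|y|)$. Hence there is no chain from a ground query.

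After any link, the first argument is a numeral, so applying $L$ next gives a ground query. Thus $L$ can occur in a chain only in first position. The chains are therefore the sequences $R_iR_{i+1}R_{i+2}\cdots$, possibly preceded by $L$. None of them is finitary.

Finally, $R_0R_1\cdots$ is a chain from $p(0,Y)$, and $LR_0R_1\cdots$ is a chain from $p(X,1)$. □

No such example has fewer clauses or shorter bodies. Indeed, a program with one clause, or with at most one atom in each body, has finitely many links.

### 3.2 When a Finite Subset Suffices

The proof trees of `BINOMIAL` branch more and more deeply. We show that this is unavoidable, using the Strahler number of a tree [7].

**Definition 3.2** *(Dimension)* A leaf has dimension 0. For any other tree, let $d$ be the largest dimension of an immediate subtree. The tree has dimension $d+1$ if at least two immediate subtrees have dimension $d$, and dimension $d$ otherwise.

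**Proposition 3.3** *A program has a finitary chain iff it has a chain whose proof trees have bounded dimension.*

*Proof.* Only the "if" part needs an argument. Suppose that there is no finitary chain. We show by induction on $d$ that finitely many proof trees have dimension $d$. It follows that a chain of bounded dimension would be finitary, so there is none.

Let $F$ be the finite set of proof trees of dimension less than $d$. In a tree of dimension $d$, the nodes whose subtree has dimension $d$ form a path from the root. All subtrees hanging from this path belong to $F$. So the path spells a sequence of links that has a ground run and is drawn from a fixed finite set. If such sequences were arbitrarily long, König's lemma would give a finitary chain. Hence the path has bounded length, and there are finitely many trees. □

The finitary chain may start from another query.

**Example 3.4** Consider the program

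```
q(X) :- nat(X), q(s(X)).     nat(0).     nat(s(X)) :- nat(X).
```

The only chain from $q(0)$ uses all the clauses $q(i)\leftarrow q(i+1)$. Its proof trees have dimension 0. The finitary chain provided by Proposition 3.3 is found in the procedure $nat$. □

A bound on the dimension can often be read off the program text.

**Definition 3.5** *(Skeleton, Linear Recursion)* A *skeleton* is a finite set of propositional definite clauses, called *rules*. The skeleton of a program is obtained by erasing all arguments. A rule is *productive* if all its body symbols are in the least model of the skeleton. The relation *reaches* is the reflexive and transitive closure of the relation from the head of a productive rule to its body symbols.

The skeleton is *linear* if, in each productive rule, at most one body position holds a symbol that reaches the head.

**Theorem 3.6** *Let $P$ have a linear skeleton.*

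1. *If some atomic query left loops w.r.t. $P$, then some atomic query loops w.r.t. some $T_P^\beta\uparrow k$.*
2. *Every infinite left derivation of an atomic query $Q$ computes a chain from $Q$.*

## 4 Hiding the Loops of a Program

The chains of `BINOMIAL` are not finitary, but they are easy to describe. We now build programs whose chains have no effective description, using two ideas.

The first is that a chain may only enter calls that never return, and recognizing those calls can be hard. The second comes from `BINOMIAL`: before each step, the program replays its past from the initial state. This prevents an unintended query from supplying an easier chain.

### 4.1 A Clock

Let $a(0),a(1),\dots$ be a sequence over $\{0,1,2\}$. Think of $a(t)$ as the number of subcalls made by the call that starts at time $t$. The number of pending calls is then given by

$$h(0)=1,\qquad h(t+1)=h(t)+a(t)-1.$$

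Let $e(t)$ be the least $u>t$ with $h(u)<h(t)$, or $\infty$ if there is none, and put $e(\infty)=\infty$. This is the time at which call $t$ returns. Since $h$ drops by at most one at each step,

$$e(t)=e^{a(t)}(t+1),\tag{1}$$

where the exponent denotes iteration. We call $t$ *permanent* if $e(t)=\infty$.

**Lemma 4.1** *There are a sequence $a$, ground terms $S_0,S_1,\dots$ and finitely many facts for a relation $tick$ such that:*

1. *the only ground instance of these facts with first argument $S_t$ is $tick(S_t,S_{t+1},a(t))$;*
2. *time 0 is permanent;*
3. *every infinite increasing sequence of permanent times computes $\mathcal K$.*

*Proof.* We adapt Dekker's true stages [5]. A deterministic counter machine enumerates $\mathcal K$ without repetition as $k_0,k_1,\dots$. After finding $k_n$, it moves $h$ monotonically to $k_n+1$. It signals each increment by a step with $a=2$ and each decrement by a step with $a=0$. All its other steps have $a=1$. Let $S_t$ be its configuration at time $t$, and let the facts describe its instructions. This gives item 1. Item 2 holds because $h\ge1$.

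Let $t_n$ be the time at which the treatment of $k_n$ ends. The sequence $(t_n)$ is computable and increasing, and $h(t_n)=k_n+1$. Since $k_n\to\infty$, we have $h(t)\to\infty$. Given $x$, find in the given sequence a time $t$ with $h(t)>x+1$. As $t$ is permanent, $x\in\mathcal K$ iff $x=k_n$ for some $n$ with $t_n<t$. □

### 4.2 The Transformation

A term $cf(T,S,G,R)$ holds a *time* $T$, a clock state $S$, a goal list $G$ and a *budget* $R$ of remaining steps.

**Definition 4.2** The program $P^\sharp$ consists of the facts for $tick$ and the clauses below. The relations $run$, $tick$, $step$ and $done$ are fresh.

- The fact $step([H|G],[B_1,\dots,B_k|G])$, with $G$ a new variable, for each clause $H\leftarrow B_1,\dots,B_k$ of $P$.

- The facts $step(idle,idle)$ and $done(cf(T,S,[\,],0))$.

- The fact $run(cf(T,S,G,0),cf(T,S,G,0))$.

- For $m\in\{0,1,2\}$, the clause

$$\begin{aligned}(\mathrm{run}_m)\quad run(cf(T,S,G,s(R)),C_m)\leftarrow{}& run(cf(0,S_0,idle,T),cf(T,S,idle,0)),\\ &tick(S,S',m),\ step(G,G'),\\ &run(C_0,C_1),\dots,run(C_{m-1},C_m).\end{aligned}$$

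  Here $C_0$ abbreviates $cf(s(T),S',G',R)$, while $C_1$ and $C_2$ are variables. The first body atom is called the *replay*.

- For each relation $q$ of $P$, the *entry* clause

$$q(\bar X)\leftarrow run(cf(0,S_0,[q(\bar X)],R),C),\ done(C).$$

Thus $P^\sharp$ performs one resolution step of $P$ at each tick, while the clock decides how the calls are nested.

**Theorem 4.3** *Let $P$ be any program.*

1. *On the relations of $P$, the programs $P$ and $P^\sharp$ have the same ground success set and the same left looping atomic queries.*
2. *Some atomic query has a computable infinite left derivation w.r.t. $P^\sharp$.*
3. *Every chain of $P^\sharp$, from any atomic query, computes $\mathcal K$. So does every schedule for $P^\sharp$.*

By items 2 and 3, Theorem 2.2 has no effective version, even if we allow the query to change.

### 4.3 The Oracles That Compute a Chain

The halting problem is the most that can be required.

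**Proposition 4.4** *Every left looping atomic query has a $\mathcal K$-computable chain.*

*Proof.* Left looping is a $\Pi^0_1$ property, so $\mathcal K$ decides it. By Theorem 2.2 and Lemma 2.4, from each left looping query some link leads to a left looping query. Search for such a link and repeat. □

Call *spectrum* of $P$ the set of oracles that compute a chain of $P$. We can describe all spectra.

**Theorem 4.5** *For a set $\mathcal S$ of oracles, the following are equivalent.*

1. *$\mathcal S$ is the spectrum of a program that has a left looping atomic query.*
2. *There is a computable tree $U\subseteq\mathbb N^{<\omega}$ with a $\mathcal K$-computable infinite path such that $\mathcal S$ is the set of oracles computing an infinite path of $U$.*

*Proof.* Assume item 1. Number the links, and let $U$ be the tree of finite sequences of links that have a ground run. Its infinite paths are the chains, and Proposition 4.4 applies.

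Assume item 2, and code finite sequences by numerals. Let $E$ be a program such that the $edge$ atoms of $SS(E)$ are exactly the $edge(\sigma,\sigma')$ where $\sigma'$ is a child of $\sigma$ in $U$. Add to $E^\sharp$ the clause

```
path(X) :- edge(X,Y), path(Y).
```

By Theorem 4.3(1), the links entering its second atom have the binary clauses $path(\sigma)\leftarrow path(\sigma')$ for the edges of $U$. So every infinite path of $U$ computes a chain.

Conversely, a chain that uses only these links computes an infinite path of $U$. Any other chain ends with a chain of $E^\sharp$. It therefore computes $\mathcal K$, which computes an infinite path of $U$. □

**Example 4.6** Let $A$ be computable from $\mathcal K$. By the limit lemma, $A(x)=\lim_u A_u(x)$ for a computable approximation. Let $U$ consist of the increasing sequences $(u_0,\dots,u_n)$ such that $A_{u_i}(x)=A_{u_j}(x)$ whenever $x\le i\le j\le n$. Then $A$ computes an infinite path of $U$, and every infinite path yields $A(x)=A_{u_x}(x)$. So there is a program whose spectrum consists exactly of the oracles that compute $A$. □

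## 5 The Shape of the Recursion

The programs of Section 4 can be made to fit any non-linear skeleton.

**Definition 5.1** *(Mirror)* A program $P'$ *mirrors* $P$ if:

- every chain of either program computes a chain of the other, which is finitary if the given chain is;
- every infinite left derivation of an atomic query w.r.t. $P$ computes one w.r.t. $P'$.

**Proposition 5.2** *From any program $P$ one can compute:*

1. *a mirror of $P$ made of one fact and one clause with two body atoms;*
2. *for each non-linear skeleton $\Sigma$, a mirror of $P$ whose skeleton is $\Sigma$.*

A mirror has the same spectrum as the original program. Hence Theorem 4.5 remains true within each of these classes. We also get the converse of Theorem 3.6.

**Theorem 5.3** *For a skeleton $\Sigma$, the following are equivalent.*

1. *$\Sigma$ is not linear.*
2. *Some program with skeleton $\Sigma$ has a left looping atomic query, while no atomic query loops w.r.t. a finite subset of its binary unfoldings.*
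3. *Some program with skeleton $\Sigma$ has a computable infinite left derivation of an atomic query, while all its chains and schedules compute $\mathcal K$.*

*Moreover, some program of two clauses has the property in item 3.*

*Proof.* Item 1 implies item 3 by Theorem 4.3, Proposition 5.2 and Lemma 2.6. The same results give the last assertion. Item 3 implies item 2 by Lemma 2.6. Item 2 implies item 1 by Theorem 3.6. □

## 6 An Application: Optimality Proofs and the Parameter *max*

In [15], a *mode* is a set of argument positions required to be ground. It is *looping* if one of its queries left loops. A termination condition is proved optimal by showing that every mode it does not cover is looping.

Call a procedure *truncating* if it declares a mode looping only when some query of that mode loops w.r.t. $T_P^\beta\uparrow max$. The algorithm of [15] is truncating. It would remain so if its loop test were replaced by a perfect one.

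**Corollary 6.1** *On `BINOMIAL`, and on every program $P^\sharp$, a truncating procedure finds no looping mode for any relation and any value of $max$. Yet the relations of $P$ have the same looping modes in $P$ and in $P^\sharp$.*

This follows from Theorems 3.1 and 4.3. For instance, "both arguments are ground" is the optimal termination condition of `BINOMIAL`, and no truncating procedure proves it optimal.

One may then wish to know in advance whether increasing *max* can ever help. That problem is harder than non-termination itself.

**Theorem 6.2** *It is $\Sigma^0_2$-complete to decide, given $P$, whether some atomic query loops w.r.t. some $T_P^\beta\uparrow max$. Hardness holds for programs of two clauses that are known to have a left looping query.*

In particular, no computable function of $P$ gives a sufficient value of *max* whenever one exists, since the problem would then be in $\Pi^0_1$.

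## 7 Related Works

Binary unfoldings are due to Gabbrielli and Giacobazzi [8]. The termination analysis of [4] over-approximates the whole set, so our results do not affect it. The analysis of [15] and its extension to constraints [16] work on a finite subset.

The closest works are by Payet. The criterion of [13] detects non-periodic derivations built from two sequences of rules. Applied to binary unfoldings, it yields finitary chains.

The patterns of [14], adapted from [6], describe infinite subsets of the binary unfoldings. The running example of [14] has a ground query that uses a new binary clause at every step. That program has a linear skeleton and, like Example 3.4, it has finitary chains from other queries. The non-termination criterion of [14] yields a computable sequence of binary unfoldings. By Theorem 4.3, it therefore applies to no query of $P^\sharp$, however the correct patterns are obtained.

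Restarting a computation recursively, in order to control arbitrary initial configurations, is Hooper's idea [10]. Our replays use it. So does Appendix A.4, whose rising and falling sequence of calls also recalls the machine of [3].

Constructions of this kind give machines with infinite runs but no periodic run [2], or no infinite run from a computable configuration [11]. Written as binary programs, such machines limit what a *loop test* can do. They do not bear on truncation, because all their chains are finitary. By Theorem 2.1, their chains also cannot all compute one given non-computable set.

Finally, the clock rests on the true stages of [5]. The bound on the dimension for linear skeletons is a classical property of non-expansive grammars [9, 7].

## 8 Conclusion

With linear recursion, a looping program always reveals some looping query after finitely many unfolding steps. With any non-linear skeleton, it may reveal none, and producing a single infinite derivation in the binary unfoldings may require the halting problem.

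The non-termination of these programs is not hard to prove: Appendix A.2 does it with a simple invariant on whole queries. The difficulty lies in having to name the calls that never return. It would be useful to design automatic criteria that avoid this commitment, for instance by showing that a call either loops or succeeds without deciding which.

## A Proofs

### A.1 Proof of Theorem 3.6

Let the *rank* of a relation be the number of relations it reaches. In a productive rule, no body symbol has a larger rank than the head. Equality holds only if that symbol reaches the head, hence for at most one body position.

*Item 1.* All clauses in a proof tree have productive rules. We show by induction that the dimension of a proof tree is less than the rank of its root. This is clear for a leaf, and when the dimension equals that of an immediate subtree. Otherwise, two immediate subtrees attain the maximum dimension. One of them has a smaller rank than the root, so the bound holds again.

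Thus the dimension is bounded. A left looping query has a chain, and we conclude by Proposition 3.3 and Lemma 2.4.

*Item 2.* Attach each clause used by the derivation below the clause that introduced the selected atom. This gives an infinite, finitely branching tree. Since selection is leftmost, the tree has one infinite branch, with nothing on its right and only proof trees on its left. The branch spells a chain from $Q$, so it suffices to compute the branch.

Every node with a non-productive rule lies on the branch. If there are infinitely many such nodes, enumerate them together with their ancestors.

Otherwise, from some node of the branch on, all rules are productive and the rank is constant. From there, the next node of the branch is the only child of the same rank. The initial part is a finite amount of information. □

### A.2 Proof of Theorem 4.3

For ground terms, write $G\leadsto^d G'$ if $d$ consecutive ground instances of the $step$ facts lead from $G$ to $G'$.

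**Lemma A.1** *Let $t\in\mathbb N$, and let $C=cf(t,S_t,G,R)$ and $C'$ be ground. Then $run(C,C')\in SS(P^\sharp)$ iff there are $d\in\mathbb N$, $G'$ and $R'$ such that*

$$\begin{gathered}C'=cf(t+d,S_{t+d},G',R'),\qquad G\leadsto^dG',\qquad R=s^d(R'),\\ t+d\le e(t),\qquad R'=0\ \text{ if }\ t+d<e(t).\end{gathered}\tag{2}$$

*Proof.* Put $m=a(t)$ and $u_j=e^j(t+1)$. By (1), $u_0\le\dots\le u_m=e(t)$.

*Only if.* We use induction on the proof tree. The fact for $run$ gives (2) with $d=0$. Otherwise, the $tick$ atom forces the clause to be $(\mathrm{run}_m)$. Then $C_0$ has time $t+1$ and state $S_{t+1}$. Its goal list is one step further than that of $C$, and its budget is one unit less.

Apply the induction hypothesis to $run(C_0,C_1),\dots,run(C_{m-1},C_m)$ in turn. Each $C_j$ satisfies the first line of (2) for some $d$. Moreover, either its time is $u_j$, or its time is smaller and its budget is 0. Indeed, once the budget is 0, condition (2) forces later calls to leave the configuration unchanged. The case $j=m$ is the claim.

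*If.* We use lexicographic induction on $(t+d,d)$. If $d=0$, then $R=R'=0$ and the fact for $run$ applies. Otherwise, use $(\mathrm{run}_m)$. The replay satisfies (2) because $e(0)=\infty$, and its final time $t$ is less than $t+d$.

Along the given $d$ steps, let $C_j$ be the configuration at time $\min(u_j,t+d)$. Then $C_m=C'$. The call $run(C_{j-1},C_j)$ goes from time $u_{j-1}$ to time $u_j=e(u_{j-1})$, unless $t+d<u_j$. In the latter case $t+d<e(t)$, so the call stops early with budget $R'=0$. In both cases it satisfies (2), ends by time $t+d$, and has duration less than $d$. So all body atoms succeed. □

In particular, a ground instance of the replay succeeds iff $T$ is a numeral $t$ and $S=S_t$.

**Item 3.** No link can follow one that enters $tick$, $step$ or $done$, and a link of an entry clause can only come first. The remaining links of a chain come from the clauses $(\mathrm{run}_m)$. Call such a link a *replay link* if it enters the replay, and *proper* if it enters some $run(C_{j-1},C_j)$. By the time and budget of a $run$ atom we mean those of its first argument.

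Consider a ground instance of a proper link. Its replay has succeeded, so its head has a time $t\in\mathbb N$ and the state $S_t$. The $tick$ atom gives $j\le a(t)$. By Lemma A.1:

- its body has a time $t'>t$;
- the goal list has advanced by $t'-t$ steps, and the budget has lost $t'-t$ units;
- either $t'=e^{j-1}(t+1)$ or the new budget is 0.

The times are numerals in every ground instance, so the binary clause of the link determines them. No link applies to an atom with budget 0. Hence, by (1), every proper link in a chain satisfies

$$t<t'\qquad\text{and}\qquad e(t')=e^j(t+1)\le e(t).\tag{3}$$

Now take a $run$ query whose time $t$ and budget $r$ are both numerals. Any link requires $r\ge1$. A proper link preserves $t+r$ and decreases $r$. A replay link leads to time 0 and budget $t<t+r$. So there is no chain from such a query.

After a proper link or a replay link, the time is a numeral, so a further replay link leads to such a query. The same holds after an entry link, where the time is 0. Consequently, all links of a chain are proper, except possibly the first.

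Let $t_1<t_2<\cdots$ be the head times of these proper links. By (3), $e(t_i)\ge e(t_n)>t_n$ for all $n\ge i$. So every $t_i$ is permanent, and the chain computes $\mathcal K$ by Lemma 4.1. Lemma 2.6 extends this to schedules.

**Item 1.** Let $A$ be a ground atom over a relation of $P$. Since $e(0)=\infty$, Lemma A.1 shows that $A\in SS(P^\sharp)$ iff $[A]\leadsto^d[\,]$ for some $d$. This holds iff $A\in SS(P)$.

Let $Q$ be an atomic query over a relation of $P$. If it left loops w.r.t. $P^\sharp$, it has a chain made of an entry link followed by proper links. Grounding the finite prefixes of this derivation gives arbitrarily long $\leadsto$-sequences from instances of $[Q]$. By lifting and König's lemma, $Q$ left loops w.r.t. $P$.

Conversely, let $Q$ left loop w.r.t. $P$. For each $d$, some ground instance of $[Q]$ admits $d$ steps. By Lemma A.1, the query $run(cf(0,S_0,[Q],R),C)$ then has a successful ground instance with final time $d$. By the same lemma, each computed answer fixes the final time. So this query has infinitely many computed answers, and it left loops. Hence $Q$ left loops w.r.t. $P^\sharp$.

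**Item 2.** Start from $run(cf(0,S_0,idle,R),D_1)$. We maintain the following invariant. At time $t$, the query is

$$run(D_0,D_1),\dots,run(D_{h(t)-1},D_{h(t)}),$$

where $D_0=cf(t,S_t,idle,R)$ and $R,D_1,\dots,D_{h(t)}$ are distinct variables.

Apply $(\mathrm{run}_{a(t)})$. The replay is ground and succeeds, so a successful left derivation of it can be found by search. Then resolve $tick$ and $step$. This restores the invariant at time $t+1$. The query is never empty, because $h\ge1$. □

### A.3 Proof of Proposition 5.2

**Item 1.** Add a fresh fact $ok$ to $P$. Append atoms $ok$ to the other clauses until all bodies have different lengths. The padded program mirrors $P$: its proof trees correspond one to one to those of $P$, apart from the tree for $ok$, and a link entering $ok$ has no successor.

Let $k\ge1$ bound the body lengths. For $j\in[0,k]$, put $E_j=g(H,[B_1,\dots,B_j])$ if the padded program has a clause $H\leftarrow B_1,\dots,B_j$. Otherwise put $E_j=g(no,no)$. Rename the $E_j$ apart. The program $P'$ is

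$$\begin{aligned}&u(L,L,E_0,\dots,E_k).\\ &u(L,M,X_0,\dots,X_{k-1},no)\leftarrow u([G|L],M,g(\_,\_),X_0,\dots,X_{k-1}),\ \langle G\rangle.\end{aligned}$$

Here $\langle G\rangle$ abbreviates $u([\,],N,g(G,N),\_,\dots,\_)$, where $N$ and each underscore are fresh variables.

The last $k+1$ arguments form a shift register, with positions $0,\dots,k$. Start from $\langle A\rangle$ and apply the recursive clause $j$ times to the leftmost atom. This moves $g(A,N)$ to position $j$. It is possible exactly when $j\le k$, because $g(A,N)$ clashes with $no$.

Applying the fact next leaves the query $\langle G_j\rangle,\dots,\langle G_1\rangle$ and imposes

$$g(A,[G_j,\dots,G_1])=E_j.$$

The other register positions impose nothing on $A$ or the $G_i$. So these $j+1$ steps perform exactly one resolution step with the padded clause of length $j$.

It follows that left derivations of the padded program translate effectively to $P'$. It also follows that proof trees for atoms $\langle A\rangle$ correspond one to one to proof trees of the padded program, with the same constraints on $A$.

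Call a link of $P'$ *left* or *right* according to the atom it enters. From any query, $k+1$ consecutive left links fill the register with terms $g(\_,\_)$, after which no link applies. So a chain has a right link among any $k+1$ consecutive links. After a right link, the query is an instance of $\langle G\rangle$.

Discard the chain up to and including its first right link. Cut the rest into segments made of $i\ge0$ left links and one right link. The proof tree of that right link continues the leftward descent to some depth $j>i$ and applies the fact. It contains proof trees for $\langle G_j\rangle,\dots,\langle G_{i+2}\rangle$, and the link enters $\langle G_{i+1}\rangle$.

These are precisely the data of a link of the padded clause of length $j$ that enters its $(j-i)$-th atom. This correspondence between segments and links is effective and one to one. It preserves the constraints on the coded atoms, since the other variables of $\langle G\rangle$ are fresh. So chains translate in both directions. Segments have bounded length, so finitary chains go to finitary chains.

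**Item 2.** Let $p$ be the head of a productive rule of $\Sigma$ with two body positions reaching $p$. Expand these two positions down to $p$, and complete all other positions using productivity. This gives a finite tree of rules with root $p$ and two open leaves $p$. By composing copies of it and completing leaves, we get for each $m\ge0$ a tree $\Gamma_m$ with root $p$, at least one rule, and exactly $m$ open leaves, all labeled $p$.

For each clause $c=H\leftarrow B_1,\dots,B_m$ of $P$, with variables $\bar X$, label a copy of $\Gamma_m$ with terms $\alpha_v$:

- the root receives $H$;
- the $j$-th open leaf receives $B_j$;
- any other node $v$ receives $f_{c,v}(\bar X)$, where $f_{c,v}$ is fresh.

For each node $v$ with rule $r\leftarrow r_1,\dots,r_n$ and children $v_1,\dots,v_n$, put in $P'$ the clause

$$r(\alpha_v)\leftarrow r_1(\alpha_{v_1}),\dots,r_n(\alpha_{v_n}).$$

To make the skeleton exactly $\Sigma$, also add $r(b)\leftarrow r_1(b'),\dots,r_n(b')$ for each rule, with $b,b'$ distinct fresh constants. No body atom matches these heads and no head matches these bodies, so the added clauses occur in no chain.

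An atom tagged $f_{c,v}$ matches only the clause of $v$, and it transmits all the variables of $c$. Thus the copy of $\Gamma_m$ acts as the clause $p(H)\leftarrow p(B_1),\dots,p(B_m)$. Left derivations and proof trees translate as in item 1.

A chain of $P'$ must reach an open leaf after a bounded number of links. After an initial part, it therefore splits into segments of bounded length, each going from a root to an open leaf. A segment ending at the $j$-th open leaf carries proof trees for the first $j-1$ open leaves. These segments correspond one to one to the links of $P$, with the same constraints. We conclude as in item 1. □

### A.4 Proof of Theorem 6.2

The property says that, for some $max$ and all $n$, some $n$ clauses of $T_P^\beta\uparrow max$ can be composed. So it is in $\Sigma^0_2$.

For hardness, we use the $\Sigma^0_2$-complete problem of whether a deterministic counter machine $M$ diverges on some input [17]. Code configurations by ground terms and transitions by finitely many pairs of terms $S\to S'$. Let $I$ be a term, with $N$ as its only variable, that codes the initial configuration on input $N$. Consider the following binary clauses, with one copy of (a) for each transition.

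$$\begin{array}{lrcl}
\text{(a)}&up(T,S,s(R),Z)&\leftarrow&up(0,I,T,[f(T,S',R)|Z])\\
\text{(b)}&up(T,S,0,Z)&\leftarrow&down(T,0,Z)\\
\text{(c)}&down(s(T),A,Z)&\leftarrow&up(0,I,T,[g(T,A)|Z])\\
\text{(d)}&down(0,T,[f(T,S,R)|Z])&\leftarrow&up(s(T),S,R,Z)\\
\text{(e)}&down(0,T,[g(T,A)|Z])&\leftarrow&down(T,s(A),Z)
\end{array}$$

The last argument is a stack. Clauses (a) and (c) make a *call with argument* $T$, and clauses (d) and (e) *return the value* $T$. A call with argument $r$ makes the calls $0,\dots,r-1$, simulating one step of $M$ for each, and then the calls $r-1,\dots,0$. Let $B_n$ be this program with $N$ replaced by the numeral $n$.

**Lemma A.2** *Some atomic query loops w.r.t. $B_n$ iff $M$ diverges on $n$.*

*Proof.* Suppose that $M$ diverges. By induction on $r$, the atom $up(0,I,r,Z)$ leads to $down(0,r,Z)$ in at least $r$ steps. So $up(0,I,R,Z)$ loops.

Suppose now that $M$ halts after $\eta$ steps. We bound the length of all ground runs.

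A call with ground argument $R$ makes at most $2\mu$ direct calls, where $\mu=\min(|R|,\eta)$ and $|R|$ counts the leading symbols $s$. Their arguments are numerals less than $\mu$. By induction on $\mu$, every call returns or fails within a number of steps bounded in terms of $\eta$. It returns only if its argument is a numeral at most $\eta$.

Call a return *unmatched* if it pops a frame that was present at the start of the run. Cut the run at its unmatched returns. In each piece, the completed calls at the lowest stack level have numeral arguments at most $\eta$. These arguments increase before (b) is used at that level, and decrease afterwards. So each piece has bounded length.

It remains to bound the number of pieces. Let an unmatched return of $T$ be followed by the next one, of $T'$. In between, the lowest level passes through an atom $down(V,A,Z)$ of one of two kinds:

- after (d), $V=s^j(T)$ with $j\ge1$;
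- after (e), $V=T$ and $|A|\ge1$.

For the first argument to reach 0, the term $V$ must be a numeral at most $\eta+1$, and then $T'=s^V(A)$. In both cases, $T$ is a numeral at most $\eta+1$ and $|T'|>T$. Hence there are at most $\eta+3$ unmatched returns. □

Now add $N$ as an extra argument to every atom of (a)–(e), insert $p(0,N)$ at the start of each body, and add `BINOMIAL`. The resulting program has the left looping query $p(0,Y)$.

By Theorem 3.1, a chain that reaches the relation $p$ is not finitary. In any other chain, each link completes $p(0,N)$. This binds $N$ to a numeral $n$, which is the same throughout the chain. As $p(0,n)$ has exactly one proof tree, the links for this $n$ are finitely many and correspond to the clauses of $B_n$.

By Lemma A.2, the program therefore has a finitary chain iff $M$ diverges on some input. Proposition 5.2(1) reduces it to two clauses, preserving both this property and the existence of a left looping query. □
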